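# How Many Expert Judgments Does a Robust Stochastic Game Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust stochastic game assigns a set of costs and a set of transition probabilities to every *cell*, that is, to every state and pair of actions. In security applications these sets come from experts. This report asks how many cells must be elicited to solve the game exactly. We consider finite, discounted, two-person zero-sum games in which the uncertainty is separate from cell to cell. Let $n$ bound the number of actions of a player in a state, and let $K$ be the total number of actions used by some optimal strategy.

We give a randomized protocol that always finds the robust value and all optimal stationary strategies. In expectation it elicits the cells of $O(K^2\log n)$ actions, hence $O(nK^2\log n)$ cells, whatever the discount factor. Computing time is not counted. For $K\ge100$ and $n\ge K^4$, the first bound is optimal and the second is optimal up to the logarithm, even for one state with exact data. We also show that the effort is not additive across states. For discount factors of at least $0.99$, games with $d$ states and unique pure optimal strategies can require the assessment of $\Omega(d^{3/2}/\log^3 d)$ actions, although $O(d\log d)$ would suffice if the continuation values were known.

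## Contents

1. Introduction
2. Literature Survey
3. Methodology
4. Existence of an Economical Protocol
5. Calculation of Lower Bounds
6. Conclusions

## 1 Introduction

A defender who plans against an adaptive attacker rarely has records from which to estimate a model. The damage done by an attack, and the chance that the attacker then turns to another kind of threat, have to be judged by specialists. Kardeş [12] introduced robust stochastic games for this situation. The specialists supply intervals, and the defender minimizes the worst discounted cost that the intervals allow.

Intervals make each judgment easier, but they do not reduce the number of judgments. A model with $d$ threat categories and $n$ alternatives on each side has $dn^2$ cells. The report [12] stresses the labor of elicitation and names it as the next phase of the work. Its solution method nevertheless starts from a model in which every cell is filled in.

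Much of that labor may be unnecessary. A cell in which an attack that is never optimal meets a defense that is never optimal plays no part in verifying the solution. The difficulty is that the analyst does not know in advance which cells these are. Moreover, the merit of an action in one state depends on the unelicited data of the other states.

### 1.1 Research Problem and Objectives

Our question is the following. *If the optimal strategies use only a few actions, how much of a robust stochastic game must be elicited to solve it exactly?*

We measure effort in two ways. The first counts cells. The second counts *assessments*, where one assessment evaluates one action against all opposing actions in the same state. A solution that uses $K$ actions can be verified with $K$ assessments. Our objective is to determine the cost of finding it.

Section 2 reviews earlier work and lists the contributions. Section 3 formulates the problem. Section 4 gives the protocol, Section 5 proves the lower bounds, and Section 6 concludes.

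## 2 Literature Survey

### 2.1 Robust Stochastic Games

Shapley [17] introduced stochastic games. Kardeş [12] and Kardeş, Ordóñez and Hall [13] define their robust counterpart, prove that equilibria exist, and compute them by mathematical programming. Guo et al. [10] bound the value of a zero-sum stochastic game with uncertain payoffs. He and Parker [11] give verification algorithms for concurrent games with interval transitions. These methods take the uncertainty sets as input.

### 2.2 Acquisition of Data

In optimization under explorable uncertainty, an algorithm pays to replace an interval by an exact number. Erlebach and Hoffmann [5] survey this area. Martin and Sandholm [15] explore a zero-sum stochastic game by simulated play in order to find a strategy of low exploitability. The double oracle method of McMahan, Gordon and Blum [16] enlarges a restricted game by adding best responses. We are not aware of a bound on the data needed to solve a stochastic game exactly in terms of the size of its solution.

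### 2.3 Query Complexity of Matrix Games

An $n\times n$ matrix game can be solved approximately from a small part of its entries [9]. An exact solution can require $\Omega(n^2)$ entries [6]. A strict saddle point, when there is one, can be found from $O(n)$ entries [3, 4].

The closest work is that of Maiti, Boczar, Jamieson and Ratliff [14]. Let $k$ bound the number of actions of either player that occur in optimal strategies. They find all equilibria with high probability from $O(nk^5\,\mathrm{polylog}\,n)$ entries, and they prove a lower bound of $\Omega(nk)$. These are the best bounds known to us. We take from their work the idea of treating a small set of actions as a single action, and of comparing such sets through the values of subgames.

### 2.4 Decision Trees

Our lower bounds adapt the *cheat sheet* method of Aaronson, Ben-David and Kothari [1], which was applied to unambiguous certificates in [2]. In that method, a description of a short certificate is stored at an address that can be found only by solving a hard search problem. In our setting, optimal play itself must find the address and read the description. We also use the squared polynomials familiar from neighborly polytopes [7].

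### 2.5 Contributions

All results concern the finite, discounted, zero-sum model of Section 3.

1. We give a protocol that is always correct and makes at most $13K^2\log_2(en)$ assessments in expectation (Theorem 1). It needs neither knowledge of $K$ nor uniqueness of the optimal strategies.
2. For $K\ge100$ and $n\ge K^4$, we prove that $\Omega(nK^2)$ cells and $\Omega(K^2\log n)$ assessments are necessary (Theorem 2). In this range the exponent of $k$, left between 1 and 5 in [14], is therefore 2.
3. For discount factors of at least $0.99$, we prove that the coupling of states alone can make the number of assessments superlinear in the number of states (Theorem 3).

## 3 Methodology

### 3.1 Robust Stochastic Games

Let $S$ be a finite set of states and let $0\le\beta<1$. In state $s$ the attacker chooses a row $a\in A_s$ and the defender chooses a column $b\in B_s$, where $|A_s|,|B_s|\le n$. The cell $(s,a,b)$ carries a nonempty compact set $C_{sab}$ of costs and a nonempty compact set $P_{sab}$ of probability vectors on $S$. The data are *exact* if all these sets are singletons.

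For $w\in\mathbb R^S$, define the matrix

$$Q_s(w)_{ab}=\max C_{sab}+\beta\max_{p\in P_{sab}}\sum_{s'}p_{s'}w_{s'}.$$

The attacker maximizes and the defender minimizes. The map $w\mapsto(\operatorname{val}Q_s(w))_s$ is monotone and is a $\beta$-contraction. Its fixed point $\omega$ is the *robust value*. Iterating the map shows that

$$\operatorname{val}Q_s(w)\ge w_s\ \text{ for all } s\quad\Longrightarrow\quad\omega\ge w,\tag{1}$$

and the same holds with both inequalities reversed.

A stationary strategy is *optimal* if it is optimal in each matrix game $Q_s(\omega)$. The program $RNL_1$ of [12] minimizes $\sum_sw_s$ subject to $Q_s(w)y_s\le w_s\mathbf 1$ for all $s$. By (1), its solutions are exactly the pairs $(\omega,y)$ with $y$ optimal for the defender.

### 3.2 Essential Actions

**Definition.** An action is *essential* if some optimal strategy gives it positive probability. We write $I^*$ and $J^*$ for the essential rows and columns of all states together, and we put $K=|I^*|+|J^*|$.

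We use strict complementarity [8]. It states that every matrix game has optimal strategies $x^*,y^*$ such that an action has positive probability if and only if it is a best response to the opposing strategy. An action used by any optimal strategy is such a best response. Hence the supports of $x^*$ and $y^*$ are precisely the essential actions.

### 3.3 Formulation of the Elicitation Problem

A *protocol* knows the states, the actions and $\beta$. Eliciting a cell reveals $C_{sab}$ and $P_{sab}$. Assessing an action reveals all cells in its row or column, so it elicits at most $n$ cells. The protocol may randomize, and it may choose each question in the light of earlier answers. Computation between questions is free. We write $[m]=\{1,\dots,m\}$.

## 4 Existence of an Economical Protocol

The proof has three steps. We first define a comparison between sets of actions in which the essential set wins. We then give a stopping test. Finally, we show that assessing a random candidate eliminates half of the candidates on average.

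**Definition.** A *menu* $X=(I,J)$ consists of a nonempty set of rows and a nonempty set of columns in each state. Let $\Gamma(I,J)$ be the game restricted to these actions, and let $\omega(I,J)$ be its robust value. Its *score* is the pair

$$\Phi(I,J)=\Big(\sum_s\omega_s(I,J),\ \ \#\{\text{essential rows of }\Gamma(I,J)\}-\#\{\text{essential columns of }\Gamma(I,J)\}\Big).$$

Scores are ordered lexicographically. The menu $X'=(I',J')$ *beats* $X=(I,J)$ if $\Phi(I',J)>\Phi(I,J')$.

Two menus cannot beat each other, and no menu beats itself. Every cell of $\Gamma(I',J)$ and of $\Gamma(I,J')$ lies in a row or column of $X$. Thus, once the actions of $X$ are assessed, we know all the menus that beat $X$.

**Lemma 1.** *The menu $X^*=(I^*,J^*)$ beats every menu that does not contain it.*

**Proof.** Take strictly complementary strategies $x_s^*,y_s^*$ in each $Q_s(\omega)$, and let $X=(I,J)$. The strategy $x^*$ is available in $\Gamma(I^*,J)$. Applying (1) to that game gives $\omega(I^*,J)\ge\omega$.

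Suppose that these two vectors have the same sum. Then they are equal, and $x^*$ is optimal in $\Gamma(I^*,J)$. All rows of $I^*$ are therefore essential in that game. A column outside $J^*$ is not a best response to $x^*$, so it is not essential there. Whether or not the sums are equal, we obtain

$$\Phi(I^*,J)\ge\Big(\sum_s\omega_s,\ |I^*|-|J\cap J^*|\Big).$$

In the same way,

$$\Phi(I,J^*)\le\Big(\sum_s\omega_s,\ |I\cap I^*|-|J^*|\Big).$$

The first bound exceeds the second unless $I\supseteq I^*$ and $J\supseteq J^*$. □

Let $A$ and $B$ denote the sets of all rows and all columns. A menu $(I,J)$ *passes* if

- $\omega(I,B)=\omega(A,J)$,
- the essential columns of $\Gamma(I,B)$ lie in $J$, and
- the essential rows of $\Gamma(A,J)$ lie in $I$.

This test uses only the rows and columns of the menu.

**Lemma 2.** *A menu passes if and only if it contains $X^*$. In that case its assessment determines $\omega$ and all optimal stationary strategies.*

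**Proof.** By (1), $\omega(I,B)\le\omega\le\omega(A,J)$. If the menu contains $X^*$, then $x^*$ and $y^*$ show that both inequalities are equalities. Strict complementarity then gives the other two conditions, as in Lemma 1.

Conversely, suppose that the menu passes. Then all three values are equal. Every optimal strategy of the defender remains optimal in $\Gamma(I,B)$, so $J^*\subseteq J$. Likewise $I^*\subseteq I$. It follows that the defender's optimal strategies are those of $\Gamma(A,J)$, and the attacker's are those of $\Gamma(I,B)$. □

**The protocol.** For $k=2,4,8,\dots$, list all menus with at most $k$ actions. While the list is not empty, repeat the following round.

1. Draw a menu $X$ uniformly from the list and assess its actions.
2. If $X$ passes, stop and report the solution.
3. Otherwise keep only the menus that beat $X$.

**Theorem 1.** *The protocol always stops with the robust value and all optimal stationary strategies. Its expected number of assessments is at most $13K^2\log_2(en)$. Its expected number of elicited cells is at most $n$ times this bound.*

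**Proof.** Each round shortens the list. Consider the first $k\ge K$, so that $k<2K$. Its list contains $X^*$. By Lemmas 1 and 2, $X^*$ stays on the list until a menu passes. The protocol therefore stops, correctly, no later than this value of $k$.

Let $N$ be the total number of actions. Since $N\le2n|S|$ and $K\ge2|S|$, we have $N/K\le n$. A set of at most $2K$ actions is a union of two sets of at most $K$ actions. Each initial list therefore has length $\Lambda\le(eN/K)^{2K}\le(en)^{2K}$.

In any pair of menus, at most one beats the other. A round thus keeps at most half of the list in expectation. For a fixed $k$, round $t+1$ takes place with probability at most $\min(1,\Lambda2^{-t})$. The expected number of rounds for that $k$ is then at most $2K\log_2(en)+3$.

A round costs at most $k$ assessments, and the values of $k$ used sum to less than $4K$. Since $K\ge2$, the expected total is at most

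$$4K\big(2K\log_2(en)+3\big)\le13K^2\log_2(en).\qquad\square$$

Randomization is needed for the bound on assessments. Against a deterministic protocol in one $n\times n$ state, fill the unknown cells of each assessed row with $-1$, and those of each assessed column with $+1$. After fewer than $n$ assessments, some row and some column remain unassessed. They can be completed to a strict saddle point with any cost in $(-1,1)$. Hence $n$ assessments are needed even when $K=2$.

## 5 Calculation of Lower Bounds

We say that a protocol *solves* a family of games if it reports $\omega$ with probability at least $2/3$ on each member. All families below have exact data. We draw a game at random, independently of the protocol's own coins, and show that the protocol is unlikely to succeed quickly. Both arguments use the following count.

**Lemma 3.** *Each of several boxes has at least $L$ places, one of which is marked, uniformly and independently. A searcher probes places one at a time, and learns nothing about the marks except whether each probed place is marked. Then the expected number of marks found is at most $4/L$ times the expected number of probes.*

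**Proof.** Each of the first $\lfloor L/2\rfloor$ distinct probes in a box succeeds with conditional probability at most $2/L$. The number of boxes that receive more probes than this is at most $2/L$ times the total number of probes. □

### 5.1 Games with One State

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $\beta\in[0,1)$, $K\ge100$ and $n\ge K^4$. Consider the one-state games with exact data, at most $n$ actions per player, unique optimal strategies, and at most $K$ essential actions. Every protocol that solves them needs, in expectation on some game,*

*(a) at least $c\,nK^2$ cells;*

*(b) at least $c\,K^2\log n$ assessments, if it works by assessments.*

We first build a matrix, called a core, that hides a number $h$. We then attach tables that make the optimal strategies unique. Finally we show that the tables do not help to find $h$. Put

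$$m=\lfloor K/50\rfloor,\qquad M=\lceil m\sqrt n\,\rceil,\qquad D=\lfloor n/4\rfloor,\qquad \ell=\lfloor\tfrac14\log_2n\rfloor.$$

#### 5.1.1 The Core

There are $m$ groups $g$, each with $m$ positions $r$. Draw, uniformly and independently, a special position $\rho_g$ in each group, a group $g^*$, and a number $h\in[M]$. Define

$$e_{gr}=\begin{cases}1,&r\ne\rho_g,\\ 0,&r=\rho_g,\ g\ne g^*,\\ 1/h,&r=\rho_g,\ g=g^*.\end{cases}$$

The core $G$ has one column for each group, together with some auxiliary columns. Every row belonging to group $g$ has entry 1 in the column of $g$. One further row, written $\bullet$, has entry 1 in every auxiliary column. For each pair $(g,r)$, one *marked cell* holds $-e_{gr}$. Entries not specified are zero. The marked cells are placed differently in the two parts of the theorem.

*Version (a).* There is one row for each pair $(g,r)$, and there are $D$ auxiliary columns. The marked cell of each row lies in an independent, uniformly chosen auxiliary column. The draw is *valid* if the marked cells of group $g^*$ lie in distinct columns.

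*Version (b).* Each pair $(g,r)$ has its own block of $2^\ell$ rows and $2^\ell$ auxiliary columns, indexed by binary strings of length $\ell$. Within a block, attach an independent fair bit to each string of length less than $\ell$. For $i\ne j$, entry $(i,j)$ is $2$ if the bit attached to the longest common prefix of $i$ and $j$ is the next digit of $i$. Otherwise it is $-2$.

Following the attached bits from the empty string produces a string $\theta$. Off the diagonal of the block, row $\theta$ equals $2$ and column $\theta$ equals $-2$. The marked cell is $(\theta,\theta)$. In this version every draw is valid.

In either version, let $\sigma=\sum_r1/e_{g^*r}=m-1+h$. For a valid draw, define nonnegative vectors $x^\circ$ and $y^\circ$ by the following weights, all other weights being zero.

- For $g\ne g^*$, the row of the marked cell of $(g,\rho_g)$ and the column of $g$ have weight 1.
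- For each $r$, the row and the column of the marked cell of $(g^*,r)$ have weight $1/(\sigma e_{g^*r})$.
- The row $\bullet$ and the column of $g^*$ have weight $1+1/\sigma$.

Direct substitution gives

$$Gy^\circ\le\mathbf 1,\qquad G^{\mathsf T}x^\circ\ge\mathbf 1,\tag{2}$$

with equality on the supports. Each support has $2m$ elements, and each vector has total weight

$$\mu=m+1+\frac1{m-1+h}.$$

Let $U$ be the set of the $M$ possible values of $\mu$.

The submatrix of $G$ on the two supports is nonsingular. To see this, let $y$ be in its kernel. The rows of the groups $g\neq g^*$ give $y_g=0$. The rows of $g^*$ give the marked columns the weights $y_{g^*}/e_{g^*r}$. Row $\bullet$ then gives $\sigma y_{g^*}=0$, so $y=0$.

#### 5.1.2 A Small Numerical Example

Take version (a) with $m=2$, four auxiliary columns, $\rho_1=1$, $\rho_2=2$, $g^*=2$ and $h=3$. One possible core is

$$G=\left(\begin{array}{cc|cccc}1&0&0&0&0&0\\1&0&0&-1&0&0\\0&1&-1&0&0&0\\0&1&0&0&-\frac13&0\\0&0&1&1&1&1\end{array}\right).$$

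Here $x^\circ=(1,0,\frac14,\frac34,\frac54)$, $y^\circ=(1,\frac54,\frac14,0,\frac34,0)$ and $\mu=\frac{13}4$. The second row has weight zero, but weight $\frac14$ can be moved to it from the first row without violating (2). So this row is essential. In a large core, such ties produce too many essential actions. The next step removes them.

#### 5.1.3 The Tables

Take two independent valid cores $G^1,G^2$, with total weights $\mu_1,\mu_2$. Give their rows fixed distinct numbers $t_a$, and their columns fixed distinct numbers $t_b$. Let

$$f^-(t)=\prod_a(t-t_a)^2,\qquad f^+(t)=\prod_b(t-t_b)^2,$$

where the products run over the $4m$ rows and the $4m$ columns of positive weight.

Put $\varphi_p(t)=t^p$ for $0\le p\le8m$, and $\varphi_{8m+1}=-\sum_{p\le8m}\varphi_p$. For a small $\eta>0$ and $0\le p\le8m+1$, let $\delta_{p,\pm}$ be $\pm\eta^2$ times the coefficient of $t^p$ in $f^\pm$. Then

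$$\sum_p\varphi_p(t)(1+\delta_{p,\pm})=\pm\eta^2f^\pm(t).\tag{3}$$

For each of the $16m+4$ pairs $(p,\pm)$, form a *table* whose rows and columns are indexed by $U$. All its entries are 1, except the *secret cell* $(\mu_1,\mu_2)$, which holds $1/(1+\delta_{p,\pm})$.

Start with the block-diagonal matrix formed by the two cores, the tables, and a $1\times1$ block with entry 1, whose row and column are called $o$. The cost matrix $H$ is obtained by adding the following terms.

- In row $i\in U$ of each table, add $2\eta i$ in every column of $G^1$, and $-\eta i^2$ in column $o$.
- In column $j\in U$ of each table, add $-2\eta j$ in every row of $G^2$, and $\eta j^2$ in row $o$.
- In each core row $a$, add $\eta\varphi_p(t_a)$ in every column of table $(p,-)$.
- In each core column $b$, add $\eta\varphi_p(t_b)$ in every row of table $(p,+)$.

The added terms do not depend on the draw. Since $m^2\le\sqrt n/2500$, the tables have at most $36m^2\sqrt n<n/50$ rows in all, and as many columns. Thus $H$ has at most $n$ rows and $n$ columns in either version.

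**Lemma 4.** *If $\eta$ is small enough, then for every valid draw the matrix game $H$ has unique optimal strategies and $40m+10\le K$ essential actions. Moreover, its value and $\mu_2$ together determine $\mu_1$.*

**Proof.** There are finitely many draws, so the limits below are uniform. Let $I$ consist of the core rows of positive weight, row $o$, and row $\mu_1$ of each table. Let $J$ consist of the core columns of positive weight, column $o$, and column $\mu_2$ of each table. Each set has $20m+5$ elements.

At $\eta=0$ the submatrix $H_{IJ}$ is block diagonal and nonsingular. For small $\eta$, the systems $H_{IJ}y=\mathbf 1$ and $H_{IJ}^{\mathsf T}x=\mathbf 1$ therefore have unique solutions. As $\eta\to0$, these tend to $y^\circ$ and $x^\circ$ on the cores, and to 1 elsewhere. In particular they are positive. Extend them by zero. We claim that

$$(Hy)_a<1\ \text{ for } a\notin I,\qquad (H^{\mathsf T}x)_b>1\ \text{ for } b\notin J.\tag{4}$$

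*Table rows.* Let $Y$ be the total weight of $y$ on $G^1$, so that $Y\to\mu_1$. In any table, the payoff of row $i\ne\mu_1$ minus that of row $\mu_1$ is

$$\eta\big[2(i-\mu_1)Y-(i^2-\mu_1^2)y_o\big]+O(\eta^2)=-\eta(i-\mu_1)^2+o(\eta)<0.$$

*Core rows.* The equation for row $\mu_1$ of table $(p,-)$ shows that $y$ puts weight $\alpha(1+\delta_{p,-})$ on that table. Here $\alpha=1-\eta(2\mu_1Y-\mu_1^2y_o)$ is positive and does not depend on $p$. By (3), for every row $a$ of the core $G^\nu$,

$$(Hy)_a=(G^\nu y)_a+\gamma_\nu-\alpha\eta^3f^-(t_a),$$

where $\gamma_\nu=O(\eta)$ does not depend on $a$. The polynomial vanishes on the core rows in $I$. By nonsingularity, the restriction of $y$ to $G^\nu$ is therefore $(1-\gamma_\nu)y^\circ$. For $a\notin I$, (2) now gives

$$(Hy)_a\le1-\alpha\eta^3f^-(t_a)<1.$$

*Columns.* The same two calculations apply with the signs reversed. Column $j\ne\mu_2$ of a table costs $\eta(j-\mu_2)^2+o(\eta)$ more than column $\mu_2$. The vector $x$ puts weight $\alpha'(1+\delta_{p,+})$ on table $(p,+)$, with $\alpha'>0$ independent of $p$. A core column $b\notin J$ then costs at least $1+\alpha'\eta^3f^+(t_b)$. This proves (4).

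Both $x$ and $y$ have total weight $Z=x^{\mathsf T}Hy$. Hence $x/Z$ and $y/Z$ are optimal, and the value is $1/Z$. By (4), every optimal strategy is supported in $I$ or $J$. It must also make all opposing actions in $J$ or $I$ tight. Nonsingularity then gives uniqueness.

Finally, $Z\to\mu_1+\mu_2+16m+5$. Since $U$ is finite, the last assertion follows. □

**Proof of Theorem 2.** Use the one-state game with cost matrix $H$, for which $\omega=\operatorname{val}H/(1-\beta)$. Allow $T=\lfloor Dm^2/1000\rfloor$ cells in version (a), and $T=\lfloor\ell m^2/1000\rfloor$ assessments in version (b).

Draw the two cores without conditioning on validity. Define the *blank game* by putting 0 in the marked cell of $(g^*,\rho_{g^*})$ in both cores, and 1 in every secret cell. The blank game does not depend on $g^*$ or $h$ in either core. Run the protocol on it for at most $T$ questions, and let $R$ be the number of marked cells elicited.

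*Step 1: $\mathbb E R\le4m^2/1000$.* In version (a), condition on the special positions and apply Lemma 3 with the rows as boxes. This gives $\mathbb ER\le4T/D$.

In version (b), let the assessment of a string reveal the bits attached to all its proper prefixes. Given the special positions, these bits determine its whole row or column. Define the depth of a block as the number of proper prefixes of $\theta$ whose bits are revealed. An assessment can raise the depth only by one plus the length of a run of fresh fair bits that agree with the assessed string. The expected increase is thus at most 2. A block whose marked cell has been elicited has depth $\ell$. Hence $\mathbb ER\le2T/\ell$.

*Step 2: the altered cells are rarely seen.* Now condition on the locations of the marked cells and on the attached bits. Apply Lemma 3 with the groups as boxes, where a probe is the elicitation of a marked cell. The expected number of special positions probed is at most $4\mathbb ER/m$. In each core, $g^*$ is uniform and independent of the run. An altered core cell is therefore seen with probability at most $4\mathbb ER/m^2\le0.016$.

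The pair $(\mu_1,\mu_2)$ is uniform on $U^2$ and independent of the run. A secret cell is thus seen with probability at most $T/M^2$ in version (a), and at most $T/M$ in version (b). Each bound is below $0.001$.

*Step 3: conclusion.* By Lemma 4, for each $\mu_2$ the answer of the blank run is the value of a valid game for at most one $\mu_1$. It is therefore correct with probability at most $1/M<0.001$. The real run agrees with the blank run unless an altered cell is seen.

The draw is invalid with probability at most $m^2/D<0.01$. Conditional on validity, the protocol thus answers correctly within $T$ questions with probability below $0.02$. Since it solves the family, it asks more than $T$ questions with probability above $1/2$. Its expected effort on some valid game is at least $(T+1)/2$, which proves both parts. □

### 5.2 Games with Many States

A *strict saddle point* is an entry that is the unique minimum of its row and the unique maximum of its column. Suppose that there are $d$ states and that every $Q_s(\omega)$ has a strict saddle point. If $\omega$ were known, Theorem 1 could be applied to each of these matrices separately. Then $O(d\log n)$ assessments would find the optimal actions and verify $\omega$. The next theorem shows that not knowing $\omega$ has a polynomial price.

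**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $\beta\in[0.99,1)$ and all sufficiently large $d$. Consider the games with exact data, at most $d$ states, $n\le d^3$, and a strict saddle point in every $Q_s(\omega)$. Every protocol that solves them by assessments needs, in expectation on some game, at least $c\,d^{3/2}/\log^3d$ assessments.*

The construction contains $m/2$ search problems that must be solved in order. Each requires of the order of $m^2$ assessments in a common pool of states, but its solution occupies only a small part of the pool. The rest of the pool is reused by the next problem, with smaller costs.

#### 5.2.1 The Hidden Data

Let $m$ be large and even. Put $L=m/2$ and $\lambda_t=10^{-t}$. Let $u$ be the least even number with $\binom u{u/2}\ge m^4$. A *key* is a subset of $[u]$ of size $u/2$. We have $u=O(\log m)$, and the number of keys lies between $m^4$ and $4m^4$.

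Fix sets $E_1,\dots,E_m\subseteq[q]$ of equal size, with $q=O(\log m)$, such that any two share at most a tenth of their elements. To obtain them, take the graphs of $m$ random maps from $[\lceil400\ln m\rceil]$ to $[20]$. By Hoeffding's inequality, a given pair fails with probability at most $m^{-2}$.

There are $u$ grids. Each grid $i$ has $m$ groups $g$, and each group has $m$ positions $r$. Initially all groups are *live* and all positions are *free*. At each level $t=1,\dots,L$, make the following independent uniform draws: a key $\kappa_t$, a special free position in each live group, and a live group $g^*$ in each grid.

Give the special positions the sign $z_t=+1$, and all other positions the sign $z_t=-1$. Then treat each grid $i$ as follows.

- If $i\in\kappa_t$, its special positions are *used* at level $t$.
- If $i\notin\kappa_t$, change the sign of the special position of $g^*$ to $-1$. All free positions of $g^*$ are used at level $t$, and we say that $g^*$ is *emptied*.

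At later levels, used positions are not free and emptied groups are not live. At every level, each grid has at least $m/2$ live groups, and each live group has at least $m/2$ free positions. A position that is never used is regarded as used at level $L+1$, and we put $z_{L+1}=0$.

#### 5.2.2 The Game

There is an absorbing state of cost zero. To *pay $v$* means to incur cost $v$ and move to that state.

To *lock* a matrix of cells with $\kappa_t$, replace each of its actions by one copy for each key, and call that key the label of the copy. The new cells are as follows.

- If both labels equal $\kappa_t$, the cell holds the original data.
- If both labels equal some other key, it pays 0.
- If the row label $\kappa$ differs from the column label $\kappa'$, it has cost 0 and moves to the grid state $(t,\min(\kappa\setminus\kappa'))$ defined below.

Locking with $\kappa_0$ means leaving the matrix unchanged. The remaining states are of five kinds, with $1\le t\le L$ in the first four.

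1. **Group state $(t,i,g)$.** The attacker picks $r$. Play moves at no cost to position state $(i,g,r)$ if that position is free at level $t$. Otherwise the cell pays $-\lambda_t$. This matrix is locked with $\kappa_{t-1}$.
2. **Grid state $(t,i)$.** The defender picks $g$. Play moves at no cost to group state $(t,i,g)$ if $g$ is live at level $t$. Otherwise the cell pays $\lambda_t$. This matrix is locked with $\kappa_{t-1}$.
3. **Plus state $(t,i,g,j)$, for $j\in[q]$.** A single cell, locked with $\kappa_t$. It pays $0.9\lambda_t$ if some position $(i,g,r)$ with $j\in E_r$ is used at level $t$ with sign $+1$. Otherwise it pays $-0.9\lambda_t$.
4. **Minus state $(t,i,g)$.** A single cell, locked with $\kappa_t$. It pays $-0.9\lambda_t$ if the group is emptied at level $t$, and $0.9\lambda_t$ otherwise.
5. **Position state $(i,g,r)$.** The actions of both players are divided into levels $1,\dots,L+1$. The block $(t,t)$ is a single cell that pays $z_t\lambda_t$, locked with $\kappa_{t-1}$. For $t<t'$:
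   - a row of level $t$ against a column of level $t'$ costs $0.5\lambda_t$ and moves to plus state $(t,i,g,j)$, with $j$ uniform in $E_r$;
   - a row of level $t'$ against a column of level $t$ costs $-0.5\lambda_t$ and moves to minus state $(t,i,g)$.

To break ties, add $r\varepsilon$ to the cost of action $r$ in kind 1, and $g\varepsilon^2$ to the cost of action $g$ in kind 2, before locking. We take $\varepsilon>0$ sufficiently small. The game has $O(m^2\log^2m)$ states, and at most $4m^5$ actions per player in each state.

**Lemma 5.** *Every $Q_s(\omega)$ has a strict saddle point. The value of grid state $(t,i)$ is positive if and only if $i\in\kappa_t$.*

**Proof.** We define a vector $w$, and show that every $Q_s(w)$ has a strict saddle point with entry $w_s$. This gives $w=\omega$.

Give a position used at level $t$ the value $z_t\lambda_t$. Give each plus or minus state the amount paid by its original cell, and give the absorbing state the value 0. Give the group states, and then the grid states, the values of their unlocked matrices. For small $\varepsilon$, these matrices have no ties and their values lie in $[-2\lambda_t,2\lambda_t]$.

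If $i\in\kappa_t$, every live group has a free position of value $\lambda_t$. Hence $w_{(t,i)}=\beta^2\lambda_t+O(\varepsilon)$. If $i\notin\kappa_t$, all free positions of $g^*$ have value $-\lambda_t$. Hence $w_{(t,i)}=-\beta^2\lambda_t+O(\varepsilon)$.

Consider any matrix locked with $\kappa_t$, and note that $\beta^3>0.97$. A row labeled $\kappa_t$ yields at least $0.96\lambda_t$ against every other label. A column labeled $\kappa_t$ yields at most $-0.96\lambda_t$ against every other label. The lock therefore preserves any strict saddle point of absolute value below $0.96\lambda_t$. This settles kinds 1 to 4, and also the comparisons inside a diagonal block of kind 5.

It remains to compare different levels in a position state. For $t<t'$, the entries of $Q_s(w)$ satisfy the following bounds. The second line uses the small overlaps of the sets $E_r$.

| Row level, column level | Situation at level $t$ | Entry divided by $\lambda_t$ |
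|---|---|---|
| $t,\ t'$ | position used with sign $+1$ | at least $1.39$ |
| $t,\ t'$ | otherwise | in $[-0.4,\,-0.21]$ |
| $t',\ t$ | group emptied | at most $-1.39$ |
| $t',\ t$ | otherwise | in $[0.39,\,0.4]$ |

Suppose that the position is used at level $\tau$. For either sign, the table shows that a row of level $\tau$ yields more than $z_\tau\lambda_\tau$ against later levels, and a column of level $\tau$ yields less.

At an earlier level $t$, the position was free and was not used, so its group was not emptied. Against level $t$, a row of level $\tau$ thus yields at least $0.39\lambda_t$, and a column of level $\tau$ yields at most $-0.21\lambda_t$. Since $|z_\tau\lambda_\tau|\le0.1\lambda_t$, the correctly labeled cell of level $\tau$ is a strict saddle point. □

**Proof of Theorem 3.** The unlocked signs of level 1 are visible one per assessment. All other data that depend on the draw lie in cells whose two labels are correct. Behind the lock $\kappa_t$ there are data determined by levels $1,\dots,t$, and there are the signs $z_{t+1}$, again one per assessment.

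Put $T_0=\lfloor m^2/200\rfloor$ and $T=\lfloor LT_0/2\rfloor$. We bound the probability that a protocol assesses a correctly labeled action of lock $L$ within $T$ steps.

*Step 1: the locks are opened in order.* Define the *ordered run* as follows. Lock 0 is open at the start. Until lock $t-1$ is open, all labels of lock $t$ are answered as though they were wrong. After that, lock $t$ opens at the first assessment of one of its correctly labeled actions.

Until lock $t-1$ opens, the ordered run depends only on the levels below $t$, and so it is independent of $\kappa_t$. Each action carries at most one label. Each step therefore uses a correct label too early with probability at most $m^{-4}$. Thus the real and ordered runs agree for $T$ steps, except with probability at most $T/m^4$.

*Step 2: each lock takes time.* In the ordered run, call level $t$ *short* if lock $t$ opens within $T_0$ steps after lock $t-1$. Condition on the protocol's coins and on the levels below $t$. From the opening of lock $t-1$, consider a blank continuation of $T_0$ steps, in which lock $t$ never opens and all special positions of level $t$ keep the sign $+1$.

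This continuation is independent of $\kappa_t$ and of the groups $g^*$ of level $t$. Level $t$ can be short only if the continuation uses the label $\kappa_t$ for lock $t$, or probes the special position of one of these groups. By Lemma 3, it finds at most $8T_0/m$ special positions in expectation. Each of them belongs to the group $g^*$ of its grid with probability at most $2/m$. Hence

$$\Pr(\text{level }t\text{ is short})\le\frac{16T_0}{m^2}+\frac{T_0}{m^4}\le\frac1{10}.$$

*Step 3: conclusion.* If lock $L$ opens within $T$ steps, at least half of the levels are short. By Markov's inequality, this has probability at most $1/5$. By Step 1, the real run assesses a correctly labeled action of lock $L$ within $T$ steps with probability at most $1/5+T/m^4<1/4$.

By Lemma 5, a correct report of $\omega$ reveals $\kappa_L$, so such an assessment could be made in one more step. A protocol that solves the family therefore makes at least $T$ assessments with probability at least $2/3-1/4$. Its expected effort on some game is $\Omega(m^3)$.

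Finally, choose $m$ of order $\sqrt d/\log d$, small enough that there are at most $d$ states. Then $4m^5\le d^3$, and the theorem follows. □

## 6 Conclusions

The elicitation needed to solve a discounted zero-sum robust stochastic game is controlled by the size of its solution. With $K$ essential actions, $O(K^2\log n)$ assessments suffice in expectation, whatever the discount factor and the widths of the intervals. For $K\ge100$ and $n\ge K^4$, no protocol does better in the worst case, and the number of cells needed is $nK^2$ up to a logarithmic factor. For discount factors of at least $0.99$, linked threat categories can also require far more assessments than the same categories taken separately with known continuation values.

Several questions remain open. Our protocol lists exponentially many menus, and we do not know whether its economy can be achieved in polynomial time. Theorem 2 does not determine the effort when $n<K^4$, and a logarithmic gap remains for cells. For games with $d$ states, polynomially many actions and strict saddle points, the number of assessments lies between $d^{3/2}$ and $d^2$ up to logarithms, and the true exponent is unknown.
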